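\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\clip}{\operatorname{clip}}

\title{How Deep Must a Graph Neural Network Be to Denoise Optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) suppress noise by passing messages between neighbors. We determine how close a network of limited depth can come to the Bayes-optimal denoiser when the clean signal is homophilous, that is, drawn from an attractive pairwise Markov random field. At noise level $\sigma$, the posterior computed from $r$ hops differs from the full posterior by $\widetilde O(\sigma/\sqrt r)$ on average over the nodes. The bound does not depend on the size of the graph, its degrees, the coupling strengths or the external fields, and it is sharp up to logarithms. The main tool is an entropy inequality for repairing pairwise statistics. It also shows that every ferromagnet is close, in relative entropy per node, to one of linear total coupling. For binary labels this gives an explicit message-passing network that is nearly Bayes optimal on every graph, with depth and width determined by the noise level and the target accuracy alone. Without homophily, depth $\Omega(\log n)$ can be necessary.
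\end{abstract}

\section{Introduction}

The aggregation step of many GNNs can be read as an approximate solver for the graph signal denoising problem \citep{ma}
\begin{equation}\label{eq:gsd}
\min_{x}\ \|x-y\|_2^2+\lambda\,x^\top \mathbf{L}x ,
\end{equation}
where $y$ is a noisy signal and $\mathbf L$ is a graph Laplacian. Liu et al.~\citep{liu} named the resulting effect \emph{implicit denoising} and asked how powerful it is. They studied the noise that survives a linear filter derived from Eq.~(\ref{eq:gsd}), and related it to the connectivity of the graph, its size, and the depth of the network.

The surviving noise is only part of the error, since a filter also distorts the signal. The natural yardstick is the Bayes estimator, which sees the whole graph and which no method can beat. A network with $r$ layers sees only $r$ hops. This leads to the question of this paper:
\begin{center}
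\textit{How many layers does a GNN need to denoise as well as any estimator can?}
\end{center}
Positive answers are known for sparse two-class block models, whose neighborhoods are trees \citep{yp}, for amenable graphs \citep{em}, and for monotone fields with a unique Gibbs measure \citep{rvh}. They leave out graphs that have both short cycles and fast growth when the signal is strongly correlated. There, the labels on a distant sphere can decide the label at its center.

We answer the question for all graphs and all homophilous priors. Depth $\widetilde O(\sigma^2/\varepsilon^2)$ suffices for accuracy $\varepsilon$, and nothing about the graph or the strength of the correlations enters the bound (Theorem~\ref{thm:main}). This is optimal up to logarithms (Theorem~\ref{thm:lower}). In semi-supervised classification with label rate $p$, it says that depth $\widetilde O(1/(p\varepsilon^2))$ is enough on every graph.

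The difficulty is that couplings may be arbitrarily strong and arbitrarily numerous. Local estimates at adjacent nodes are slightly inconsistent, and the prior may charge an unbounded price for this. We show that all these inconsistencies can be removed at once at a small price in entropy (Lemma~\ref{lem:repair}). The same lemma replaces any ferromagnetic prior by one of linear total coupling (Theorem~\ref{thm:soft}). From it we derive an explicit network of bounded width that approaches the Bayes risk in linear time (Theorem~\ref{thm:net}).

\paragraph{Notations.}
The graph is $G=(V,E)$, with $n=|V|$, and $B_r(v)$ is the ball of radius $r$ around $v$. Clean values lie in $\cA=\{a_0<\dots<a_{q-1}\}\subset[0,1]$, where $q\ge2$. We identify $x\in\cA^V$ with its $N=n(q-1)$ \emph{bits} $x_\alpha=\one\{x_v\ge a_i\}$, indexed by $\alpha=(v,i)$ with $1\le i<q$. A \emph{link} is a pair of bits at adjacent nodes. We write $H$ for entropy, $h$ for binary entropy and $W_1$ for the Wasserstein distance. Logarithms are natural, and $C,c$ are positive absolute constants.

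\section{A Unifying Framework: Attractive Priors}

\paragraph{The Model.}
Call a distribution on $\cA^V$ \emph{attractive on $G$} if it is proportional to $e^{f(x)}$, where
\begin{equation}\label{eq:prior}
f(x)=\sum_{v\in V}\theta_v(x_v)-\sum_{\text{links }\{\alpha,\beta\}}J_{\alpha\beta}\,|x_\alpha-x_\beta|,\qquad J_{\alpha\beta}\ge0 ,
\end{equation}
and the functions $\theta_v$ are arbitrary. Every submodular edge penalty has this form. Indeed, its expansion in bits has nonpositive coefficients on the products $x_\alpha x_\beta$, and $-2x_\alpha x_\beta=|x_\alpha-x_\beta|-x_\alpha-x_\beta$. So Eq.~(\ref{eq:prior}) covers the penalty in Eq.~(\ref{eq:gsd}) for every $\lambda\ge0$, total variation, every convex function of $x_u-x_v$, and the ferromagnetic Ising model with fields of mixed signs.

\paragraph{Homophily Defect.}
Our main theorem applies to an arbitrary prior through one number.

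\begin{definition}[Homophily Defect]
For a distribution $\mu$ on $\cA^V$, let
\[
\delta(\mu)=\frac1n\inf\{\KL(\mu\,\|\,\mu_0):\ \mu_0\text{ is attractive on }G\}.
\]
\end{definition}

\begin{remark}
The defect lies in $[0,\log q]$. It vanishes for attractive priors and for their limits, which include hard constraints such as $x_u=x_v$ or $x_u\le x_v$ along edges.
\end{remark}

\paragraph{The Cost of Limited Depth.}
Let $x\sim\mu$, and let $y=(y_v)$ be the observations. The output of an $r$-layer GNN at $v$ depends on $y$ only through $y_{B_r(v)}$. Conversely, with node identifiers and unrestricted width, $r$ layers can compute any function of that ball \citep{loukas}. When its parameters may be fitted to $(G,\mu)$, the best network of depth $r$ therefore acts on the local posterior. We measure what it loses by
\[
\gap_r=\frac1n\sum_{v\in O}\E\,W_1\big(\mathrm{Law}(x_v\mid y_{B_r(v)}),\ \mathrm{Law}(x_v\mid y)\big).
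\]
Here $O\subseteq V$ is the set of nodes at which the noise is controlled. The main case is $O=V$.

\section{Main Theory}

We make two assumptions, both about the noise.

\begin{assumption}\label{as:ind}
Given $x$, the observations $y_v$ are independent, and the law of $y_v$ depends only on $v$ and $x_v$.
\end{assumption}

\begin{assumption}\label{as:noise}
For each $v\in O$ there is a real statistic $\psi_v$ such that
\[
\E\big[e^{t(\psi_v(y_v)-a)}\mid x_v=a\big]\le e^{\sigma^2t^2/2}\qquad\text{for all }a\in\cA\text{ and }|t|\le\sigma^{-2}.
\]
\end{assumption}

Additive sub-Gaussian noise satisfies Assumption~\ref{as:noise} with $\psi_v(y_v)=y_v$. Flipping a binary label with probability $\pi<1/2$ satisfies it with $\sigma=1/(2-4\pi)$. The observation may also be a feature vector. Nodes outside $O$ may have no features at all.

The core of the analysis concerns arbitrary random bits and involves no graph.

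\begin{lemma}[Repair]\label{lem:repair}
Let $0<\eta\le1/4$. Let $X\in\{0,1\}^N$ and $D\subseteq[N]$ be jointly distributed, with $\PP(\alpha\in D)\le\eta$ for all $\alpha$. There is a random $\widetilde X\in\{0,1\}^N$ with $\E\widetilde X=\E X$ and
\[
H(\widetilde X)\ge H(X)-CN\eta\log^2(1/\eta)
\]
such that, for all pairs with $\E X_\alpha\le\E X_\beta$,
\begin{equation}\label{eq:repair}
\PP(\widetilde X_\alpha>\widetilde X_\beta)\le\Big(\PP(X_\alpha>X_\beta;\ \alpha,\beta\notin D)-\eta^8\Big)_+ .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:repair}. There are about $N^2/2$ constraints in Eq.~(\ref{eq:repair}), and each is met with no error, yet the loss of entropy is a small multiple of $N$.

\begin{theorem}\label{thm:main}
For every graph $G$, every prior $\mu$ on $\cA^V$ and every $r\ge2$, Assumptions~\ref{as:ind} and~\ref{as:noise} imply
\[
\gap_r\le C\sigma\sqrt{\delta(\mu)+\frac{q\log^3r}{r}} .
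\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It couples an exact posterior sample $X^*$ with a sample $X$ that uses only nearby observations, and then takes their maximum or their minimum at random. This configuration has at least as much entropy given $y$ as the true signal. By Lemma~\ref{lem:repair}, its total entropy is barely larger than that of the true signal. It follows that $y$ looks like a noisy copy of both the maximum and the minimum, so the two are close.

\begin{remark}[\textbf{Denoising effect}]
For any loss that is $1$-Lipschitz in $x_v$, the Bayes decision under the local posterior has excess risk at most $2\gap_r$, with the same averaging over nodes. This covers classification error for $\cA=\{0,1\}$ and absolute error. The excess mean squared error is at most $\gap_r$.
\end{remark}

\begin{remark}[\textbf{Label rate}]
Suppose each label is revealed independently with probability $p$, alongside any other features. Put $\psi_v=x_v/p$ if it is revealed and $\psi_v=0$ otherwise. Since $e^u\le1+u+u^2$ for $|u|\le1$, Assumption~\ref{as:noise} holds with $O=V$ and $\sigma^2=2/p$. For attractive priors, $\gap_r\le C\sqrt{q\log^3r/(pr)}$.
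\end{remark}

\paragraph{Case Study: Which Graphs Need Depth.}
On isolated nodes, a star or a complete graph, two hops contain all the relevant data, so $\gap_2=0$. On a path carrying a constant signal, $r$ hops contain about $2r$ samples, and order $\sigma^2$ layers are needed to learn the signal. On a strongly coupled expander, the boundary of a small ball is as large as its interior and its influence does not decay. One might expect the required depth there to grow with the diameter. Theorem~\ref{thm:main} shows that, up to logarithms, such graphs need no more depth than the path.

\section{Causal Graph Convolution}\label{sec:net}

Theorem~\ref{thm:main} puts no limit on width. We now construct a network whose width is also independent of the graph. In this section $\cA=\{0,1\}$, and the log-likelihood ratio $\lambda_v(y_v)$ of $x_v=1$ against $x_v=0$ is assumed finite. Write
\[
\mu_{\theta,J}(x)\propto\exp\Big(\sum_v\theta_vx_v-\sum_{uv\in E}J_{uv}|x_u-x_v|\Big),\qquad J\ge0 .
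\]

\subsection{Softening the Prior}

Iterative solvers slow down when couplings are strong. The next theorem shows that strong couplings are never needed on average.

\begin{theorem}\label{thm:soft}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge1$. Let $K$ be an integer with $\eta:=\min\{K^{-1/8},\Delta/K\}\le1/4$. For every $\mu$ on $\{0,1\}^V$ there are $\theta$ and $J\ge0$ such that
\[
\KL(\mu\,\|\,\mu_{\theta,J})+\frac{\|J\|_1}{K}\le n\big(\delta(\mu)+C\eta\log^2(1/\eta)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:soft}. In particular, every ferromagnet is within $\varepsilon n$ in relative entropy of a ferromagnet on the same graph with $\|J\|_1\le n\,\mathrm{poly}(1/\varepsilon)$. Up to a constant, the left side is the population objective of $\ell_1$-penalized maximum likelihood.

\subsection{The Network}

The parameters are one bias $\theta_v$ per node and one weight $J_{uv}$ per edge. Orient the edges and put
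\[
(\nabla z)_{uv}=z_u-z_v,\qquad \nabla^*g=\nabla^\top(Jg),\qquad d_v=1+\sum_uJ_{uv},\qquad b_v=\theta_v+\lambda_v(y_v),
\]
where $Jg$ is the entrywise product. Fix the depth $K\ge2$ and let $M=K^2$. Cut the standard logistic law into $M$ intervals of equal mass, and let $\bar\xi(i)$ be its mean on the $i$-th interval.

Each node draws independent uniform features from $[M]$: a time $t_v$, and values $c_v^{k,j}$ for $0\le k\le K$ and $1\le j\le M^2$. For $c,c'\in[M]^V$, let $c\oplus_tc'$ agree with $c$ at nodes $u$ with $t_u<t$, and with $c'$ elsewhere. The channels of the network are indexed by such vectors $c$. Starting from $z^{-1}=z^0=0$ and $g^0=0$, layer $k$ computes
\begin{align}
g^k(c)&=\clip_{[-1,1]}\big(g^{k-1}(c)+\nabla(2z^{k-1}(c)-z^{k-2}(c))\big),\label{eq:g}\\
w^k_v(c)&=\frac1M\sum_{j=1}^{M^2}\one\{c^{k,j}_v=c_v\}\ (\nabla^*g^k)_v(c\oplus_{t_v}c^{k,j}),\label{eq:w}\\
z^k_v(c)&=\clip_{[0,1]}\Big(z^{k-1}_v(c)+\frac{b_v+\bar\xi(c_v)-w^k_v(c)}{2d_v}\Big).\label{eq:z}
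\end{align}
The output $\widehat m_v$ is the average of $z_v^k(c^{0,j})$ over $1\le k\le K$ and $1\le j\le M^2$. Eqs.~(\ref{eq:g}) and (\ref{eq:z}) are a primal--dual step for total variation denoising \citep{cp}. Eq.~(\ref{eq:w}) mixes channels at a node so as to average out the randomness of later nodes, which is why we call the convolution causal.

\begin{theorem}\label{thm:net}
Under Assumptions~\ref{as:ind} and~\ref{as:noise}, for every $G$, $\mu$, $\theta$ and $J\ge0$,
\[
\frac1n\sum_{v\in O}\E\big|\widehat m_v-\E[x_v\mid y]\big|\le C\sigma\sqrt{\frac{\KL(\mu\|\mu_{\theta,J})}{n}+\frac{n+\|J\|_1}{nK}}+\frac1{K^2}.
\]
With the parameters of Theorem~\ref{thm:soft}, this is at most $C\sigma\sqrt{\delta(\mu)+\eta\log^2(1/\eta)}+K^{-2}$.
\end{theorem}

The proof is in Appendix~\ref{app:net}. For attractive priors, depth $\mathrm{poly}((1+\sigma)/\varepsilon)$ thus gives accuracy $\varepsilon$ on every graph. On bounded-degree graphs with $\sigma\ge1$, the network attains the optimal rate $\widetilde O(\sigma/\sqrt K)$.

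\paragraph{Scalability.}
The output needs $z^K$ only on $\mathcal C_K=\{c^{0,j}\}_j$. To obtain $z^k$ on $\mathcal C_k$, it suffices to know the earlier states on $\mathcal C_{k-1}=\mathcal C_k\cup\{c\oplus_tc^{k,j}:c\in\mathcal C_k,\ t\le M,\ j\le M^2\}$. Hence at most $K^4(1+K^6)^K$ channels are used. Each node computes its own coordinate of every channel index from its own features. All nodes apply the same rule, each layer is one round of message passing, and a forward pass takes $K^{O(K)}(n+|E|)$ arithmetic operations.

\section{Lower Bounds}

In place of experiments, we give three instances that show the limits of Theorem~\ref{thm:main}. In each, $\cA=\{0,1\}$, the nodes in $O$ are observed with $\mathcal N(0,\sigma^2)$ noise, and the other nodes have no features.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For all $\sigma\ge1$ and $r\ge1$ there is an instance on a tree of maximum degree three with $\delta(\mu)=0$, $|O|=n/2$ and $\gap_r\ge c\min\{1,\sigma/\sqrt r\}$.
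\item[(b)] On paths with $O=V$ there are priors with $\delta(\mu)=0$ whose Bayes classification error tends to zero as $n\to\infty$, while every estimator of radius $1\le r\le\sigma^2/3$ has error at least $0.3$.
\item[(c)] For $\sigma=1$ there are arbitrarily large bounded-degree graphs, with pairwise priors whose couplings have both signs and with $|O|\ge n/3$, on which the following holds. The Bayes classification error on $O$ is at most $0.1$, while every estimator of radius at most $c\log n$ has error at least $0.3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) shows that the rate is sharp. Part (b) shows that the scale $\sigma^2$ is needed even when every node has features. Part (c) shows that independence of the graph size fails without homophily.

\section{Related Work}

\paragraph{Denoising in GNNs.}
The view of aggregation as a denoising filter is developed in \citep{nt,ma,liu}. Elastic GNNs use primal--dual total variation layers \citep{elastic}. These works do not compare with the Bayes estimator. Baranwal et al.~\citep{bfj} study locally optimal architectures on sparse contextual block models, and Baranwal~\citep{baranwal} studies the value of depth there.

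\paragraph{Local and Global Inference.}
Yu and Polyanskiy~\citep{yp} proved that local algorithms are optimal in the two-community block model with side information. There the graph is generated from the labels, so their result and ours do not imply each other. The closest earlier results concern a fixed graph. El Alaoui and Montanari~\citep{em} proved optimality of local algorithms on amenable graphs and gave synchronization examples where it fails on random regular graphs. Theorem~\ref{thm:lower}(c) is of that type. Rebeschini and van Handel~\citep{rvh} proved conditional decay of correlations for monotone fields in the uniqueness regime. Theorem~\ref{thm:main} needs neither amenability nor uniqueness, and gives a sharp rate.

\paragraph{Tools.}
Lemma~\ref{lem:logistic} is a form of the sequential perturbation identity of Hazan and Jaakkola~\citep{hj}. Shpakova and Bach~\citep{sb} combined logistic perturbations with the Lov\'asz extension, and Liu and Yin~\citep{ly} recently gave a subexponential algorithm for the related counting problem \#BIS. We claim no novelty for this variational description of entropy. Taking maxima and minima of sequentially coupled samples is the entropic form of the four functions theorem \citep{grst}. The conditioning in Lemma~\ref{lem:cover} is correlation rounding \citep{montanari,rt}. The optimization estimate in Appendix~\ref{app:net} follows Chambolle and Pock~\citep{cp}, with nested sampling as in multistage stochastic programming \citep{zj}. The repair lemma and its use for denoising are the new ingredients.

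\section{Conclusion}

For homophilous signals, the depth needed for optimal denoising is controlled by the noise level alone, and the worst-case loss at depth $r$ is $\sigma/\sqrt r$ up to logarithms. The guarantee is an average over nodes and concerns ordered labels. We do not know the best dependence on $q$, or whether the gap decays faster when every node has features and $r\gg\sigma^2$. The explicit network has width exponential in its depth, and we prove that good parameters exist without giving an efficient way to learn them.

\appendix

\section{Entropy and Logistic Noise}

Order the $N$ bits, and let $\xi_1,\dots,\xi_N$ be independent standard logistic variables. A vector $Z\in[0,1]^N$ is \emph{causal} if each $Z_\alpha$ is a function of $\xi_{\le\alpha}$. The \emph{sequential sampler} of a law $\nu$ on $\{0,1\}^N$ is
\[
X_\alpha=\one\{\xi_\alpha+\logit\nu(x_\alpha=1\mid x_{<\alpha}=X_{<\alpha})>0\}.
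\]
It is causal and has law $\nu$.

\begin{lemma}\label{lem:logistic}
Every causal $X\in\{0,1\}^N$ satisfies $\E\langle\xi,X\rangle\le H(X)$. Sequential samplers give equality.
\end{lemma}

\begin{proof}
Among events of probability $p$, the integral of a logistic variable is largest on its upper tail, where it equals $\int_{1-p}^1\logit u\,du=h(p)$. Since $\xi_\alpha$ is independent of $X_{<\alpha}$, we get $\E\xi_\alpha X_\alpha\le H(X_\alpha\mid X_{<\alpha})$, with equality for a sequential sampler. Sum over $\alpha$.
\end{proof}

\section{Proof of Lemma~\ref{lem:repair}}\label{app:repair}

We first show that a small amount of information flags all rare coincidences among a family of events.

\begin{lemma}\label{lem:cover}
Let $A_1,\dots,A_m$ be events and $0<\eta\le1/4$. There is a finite-valued random variable $S'$ with $H(S')\le Cm\eta\log(1/\eta)$ and the following property. Whenever $\PP(A_i\cap A_j)\le\eta^7$, the event $A_i\cap A_j$ is contained in an $S'$-measurable event of probability at most $5\eta$.
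\end{lemma}

\begin{proof}
For $T\subseteq[m]$ let $\mathcal G_T$ be generated by $(A_i)_{i\in T}$. Choose $T$ to minimize
\[
\sum_i\E\operatorname{Var}(\one_{A_i}\mid\mathcal G_T)+|T|/\eta .
\]
Comparison with the empty set gives $|T|\le\eta m/4$. Put $p_i=\PP(A_i\mid\mathcal G_T)$ and $p_{ij}=\PP(A_i\cap A_j\mid\mathcal G_T)$. Adding $j$ to $T$ lowers the $i$-th variance term by $\E[(p_{ij}-p_ip_j)^2/(p_j(1-p_j))]$, where $0/0=0$. By minimality, for every $j$,
\begin{equation}\label{eq:pin}
\sum_i\E(p_{ij}-p_ip_j)^2\le\frac1{4\eta}.
\end{equation}
Call $i$ and $j$ \emph{partners} if $p_i,p_j>\eta$ and $p_{ij}\le\eta^6$. This relation is $\mathcal G_T$-measurable. Partners satisfy $(p_{ij}-p_ip_j)^2\ge\eta^4/4$, so by Eq.~(\ref{eq:pin}) each $j$ has at most $\eta^{-5}$ partners in expectation.

Let $F$ be the set of $j$ such that $A_j$ occurs and either $p_j\le\eta$ or $A_i$ occurs for some partner $i$ of $j$. Then $\PP(j\in F)\le\eta+\eta^6\eta^{-5}=2\eta$. Let $S'=((\one_{A_i})_{i\in T},F)$. Its entropy is at most $|T|\log2+m\,h(2\eta)$. Finally,
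\[
A_i\cap A_j\subseteq\{p_{ij}>\eta^6\}\cup\{i\in F\}\cup\{j\in F\},
\]
and the first event on the right has probability at most $\eta$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
\emph{Step 1: side information.}
Apply Lemma~\ref{lem:cover} to the $2N$ events $\{X_\alpha=1,\alpha\notin D\}$ and $\{X_\alpha=0,\alpha\notin D\}$, obtaining $S'$. Independently of everything else, draw a scale $\gamma\in(0,1]$ with
\[
\PP(\gamma\ge t)=\min\{1,21\eta/t\}\qquad(0<t\le1).
\]
Let $\Gamma$ be the graph on $[N]$ joining $\alpha$ and $\beta$ when $\PP(X_\alpha\ne X_\beta)\le\gamma$. Fix a maximal spanning forest of each possible $\Gamma$. Let $S$ consist of $\Gamma$, $D$, $S'$, and the differences $X_\alpha-X_\beta$ along the forest. By summing along paths, $S$ determines $X_\alpha-X_\beta$ for every edge of $\Gamma$.

A variable in $\{-1,0,1\}$ that is nonzero with probability at most $\gamma$ has entropy at most $\gamma\log(2e/\gamma)$. Since $\Gamma$ is independent of $X$,
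\begin{equation}\label{eq:info}
H(X)-H(X\mid S)\le Nh(\eta)+H(S')+N\,\E\big[\gamma\log(2e/\gamma)\big]\le CN\eta\log^2(1/\eta).
\end{equation}

\emph{Step 2: recoupling.}
For each value $\omega$ of $S$, let $X^\omega$ be the sequential sampler of $\mathrm{Law}(X\mid S=\omega)$. Drive all these samplers by the same fresh noise $\xi$. With $U$ independent and uniform on $(0,1)$, put
\[
Z=\sum_\omega\PP(S=\omega)X^\omega,\qquad\widetilde X_\alpha=\one\{Z_\alpha>U\}.
\]
Then $\E\widetilde X=\E X$. Given $U$, the vector $\widetilde X$ is causal, so Lemma~\ref{lem:logistic} gives
\[
H(\widetilde X)\ge H(\widetilde X\mid U)\ge\E\langle\xi,\widetilde X\rangle=\E\langle\xi,Z\rangle=H(X\mid S).
\]
With Eq.~(\ref{eq:info}), this is the entropy bound.

\emph{Step 3: the pairs.}
Fix distinct $\alpha,\beta$ with $b:=\E X_\beta-\E X_\alpha\ge0$. Put
\[
a=\PP(X_\alpha>X_\beta),\qquad a'=\PP(X_\alpha>X_\beta;\ \alpha,\beta\notin D),\qquad w=\PP(\alpha\beta\in\Gamma).
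\]
Note that $\PP(X_\alpha\ne X_\beta)=2a+b$ and $a\le a'+2\eta$. We must bound $\PP(\widetilde X_\alpha>\widetilde X_\beta)=\E(Z_\alpha-Z_\beta)_+$. For values $\omega$ with $\alpha\beta\in\Gamma$, the difference $X^\omega_\alpha-X^\omega_\beta$ is almost surely constant. By independence of $\Gamma$ and $X$, the weighted sum of these constants is $-wb$. Hence
\begin{equation}\label{eq:split}
Z_\alpha-Z_\beta\le-wb+\sum_{\omega:\ \alpha\beta\notin\Gamma}\PP(S=\omega)\,\one\{X^\omega_\alpha>X^\omega_\beta\}.
\end{equation}
If $w=1$, the right side is nonpositive and we are done. Otherwise $w(2a+b)=21\eta$, and in particular $w\ge\eta$.

If $a\ge b$, then $wa\ge7\eta$, and Eq.~(\ref{eq:split}) gives
$\E(Z_\alpha-Z_\beta)_+\le(1-w)a\le a'-5\eta\le a'-\eta^8$.

If $a<b$, then $wb\ge7\eta$. Let $B$ be any $(D,S')$-measurable event with $\PP(B)\le7\eta$. The values $\omega$ in $B$ contribute at most $7\eta$ to the sum in Eq.~(\ref{eq:split}), and the term $-wb$ cancels this for every $\xi$. Therefore
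\[
\E(Z_\alpha-Z_\beta)_+\le(1-w)\,\PP(X_\alpha>X_\beta;\ B^c).
\]
When $a'>\eta^7$, take $B=\{\alpha\in D\}\cup\{\beta\in D\}$. The right side is $(1-w)a'\le a'-\eta^8$. When $a'\le\eta^7$, add to this $B$ the event from Lemma~\ref{lem:cover} that contains $\{X_\alpha>X_\beta;\ \alpha,\beta\notin D\}$. The right side is then zero.
\end{proof}

We use Lemma~\ref{lem:repair} through the following consequence.

\begin{lemma}\label{lem:maxent}
Let $x\sim\mu$, and let $X\in\cA^V$ have the same node marginals as $x$. Let $D$ and $\eta$ be as in Lemma~\ref{lem:repair}. Suppose that for every link, in both orientations,
\begin{equation}\label{eq:nearly}
\PP(X_\alpha>X_\beta;\ \alpha,\beta\notin D)\le\PP(x_\alpha>x_\beta)+\eta^8 .
\end{equation}
Then $H(X)\le H(x)+n\delta(\mu)+Cnq\,\eta\log^2(1/\eta)$.
\end{lemma}

\begin{proof}
Take $\widetilde X$ from Lemma~\ref{lem:repair}. Eq.~(\ref{eq:repair}) with $\alpha=(v,i+1)$ and $\beta=(v,i)$ shows that the bits of $\widetilde X$ are ordered at each node, so $\widetilde X\in\cA^V$. It has the node marginals of $x$. For a link with $\E x_\alpha\le\E x_\beta$,
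\[
\E|\widetilde X_\alpha-\widetilde X_\beta|=2\PP(\widetilde X_\alpha>\widetilde X_\beta)+\E x_\beta-\E x_\alpha\le\E|x_\alpha-x_\beta|.
\]
So every attractive $\mu_0$ satisfies $\E\log\mu_0(\widetilde X)\ge\E\log\mu_0(x)$. By Gibbs' inequality,
\[
H(\widetilde X)\le-\E\log\mu_0(\widetilde X)\le H(x)+\KL(\mu\|\mu_0).
\]
Take the infimum over $\mu_0$ and use the entropy bound of Lemma~\ref{lem:repair}.
\end{proof}

\section{Proof of the Main Theorem~\ref{thm:main}}\label{app:main}

\subsection{Stability of the Posterior}

Let $\ell_v(\cdot\mid a)\le q$ be the density of $y_v$ given $x_v=a$ with respect to the average of the $q$ conditional laws. Put $\ell(y\mid x)=\prod_v\ell_v(y_v\mid x_v)$, and let $\bar\ell(y)$ be the marginal density of $y$. These densities are bounded, so $\log\ell_v(y_v\mid x_v)$ and $\log\bar\ell(y)$ are integrable.

Let $y$, the noise $\xi$, and some auxiliary randomness $\zeta$ be independent. The order of the bits may depend on $\zeta$. Let $X^*$ be the sequential sampler of $\mathrm{Law}(x\mid y)$, so that $(X^*,y)$ has the law of $(x,y)$. Define
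\[
R(x')=\langle\xi,x'\rangle+\log\ell(y\mid x'),
\]
where the inner product runs over bits.

\begin{lemma}\label{lem:stable}
Let $X\in\cA^V$ be causal given $(y,\zeta)$, with $\E R(X)>-\infty$. Put $X^{+}=X\vee X^*$ and $X^{-}=X\wedge X^*$, and let $s$ be an independent uniform sign. Then
\[
\Xi:=H(X^s)-H(x)+\E R(X^*)-\E R(X^s)\ge0,\qquad\sum_{v\in O}\E|X_v-X^*_v|\le\sigma\sqrt{8n\Xi}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the law of $(s,X^s,y)$. Let $Q'$ be the law obtained by keeping $(s,X^s)$ and redrawing $y$ from $\ell(\cdot\mid X^s)$. Since $s$ is independent of $y$,
\[
\KL(Q\|Q')=H(X^s\mid s)-H(X^s\mid y,s)+\E\log\bar\ell(y)-\E\log\ell(y\mid X^s).
\]
Both $X^+$ and $X^-$ are causal given $(y,\zeta)$, so $H(X^s\mid y,s)\ge\E\langle\xi,X^s\rangle$ by Lemma~\ref{lem:logistic}. The equality case of that lemma gives
\[
\E R(X^*)=H(x\mid y)+\E\log\ell(y\mid x)=H(x)+\E\log\bar\ell(y).
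\]
Together these show $\KL(Q\|Q')\le\Xi$.

Let $T=s\sum_{v\in O}(X^s_v-\psi_v(y_v))$. Then $\E_QT=\frac12\sum_{v\in O}\E|X_v-X^*_v|\le n$. For $0<t\le\sigma^{-2}$, the Donsker--Varadhan inequality and the two assumptions give
\[
t\,\E_QT\le\KL(Q\|Q')+\log\E_{Q'}e^{tT}\le\Xi+n\sigma^2t^2/2 .
\]
The choice $t=\sqrt{2\Xi/(n\sigma^2)}$ yields $\E_QT\le\sigma\sqrt{2n\Xi}$. If this $t$ exceeds $\sigma^{-2}$, then $\sigma\sqrt{2n\Xi}>n$ and the bound is trivial. If $\Xi=0$, let $t\downarrow0$.
\end{proof}

Since $R$ is a sum of functions of single nodes,
\begin{equation}\label{eq:modular}
\E R(X^s)=\tfrac12\E R(X)+\tfrac12\E R(X^*).
\end{equation}
Checking cases shows that for any two bits,
\begin{equation}\label{eq:uncross}
\one\{X^+_\alpha>X^+_\beta\}+\one\{X^-_\alpha>X^-_\beta\}\le\one\{X_\alpha>X_\beta\}+\one\{X^*_\alpha>X^*_\beta\}.
\end{equation}

\subsection{A Local Sample}

Put $p=8\log r$ and $\eta=2ep/r$. If $\eta>1/4$, then $r$ is bounded by an absolute constant. In that case compare both posteriors with the point mass at $\psi_v(y_v)$. Since $\E(\psi_v(y_v)-x_v)^2\le\sigma^2$, this gives $\gap_r\le2\sigma$, which suffices. Assume from now on that $\eta\le1/4$.

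\emph{Construction.} Let $\mathcal F_v^j$ be generated by $\xi$ and $y_{B_j(v)}$. Let $\zeta=U$ be uniform on $(0,1)$. For a bit $\alpha$ at $v$, define
\[
Z_\alpha=\frac1r\sum_{j=0}^{r-1}\E[X^*_\alpha\mid\mathcal F^j_v],\qquad X_\alpha=\one\{Z_\alpha>U\},\qquad D=\{\alpha:|Z_\alpha-U|\le\eta/2\}.
\]
The bits of $X$ are ordered at each node, so $X\in\cA^V$. The conditional expectations integrate only over $y$, so $X$ is causal given $(y,U)$. Also $\PP(\alpha\in D)\le\eta$.

Every $\mathcal F^j_v$ contains $\xi$ and $y_v$. Hence $(X_v,y_v,\xi)$ has the same law as $(X^*_v,y_v,\xi)$, and $\E R(X)=\E R(X^*)$. It follows that $X^s$ has the node marginals of $x$ and, by Eq.~(\ref{eq:modular}), that
\begin{equation}\label{eq:xi}
\Xi=H(X^s)-H(x).
\end{equation}

\emph{Adjacent nodes nearly agree.} Consider a link with $\alpha$ at $u$ and $\beta$ at $v$. Let $\mathcal F^j_{uv}=\mathcal F^j_u\vee\mathcal F^j_v$, and define $Z'_\alpha,Z'_\beta$ like $Z_\alpha,Z_\beta$ but with $\mathcal F^j_{uv}$. Both now use the same conditioning, so Jensen's inequality gives
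\[
\E(Z'_\alpha-Z'_\beta)_+\le\E(X^*_\alpha-X^*_\beta)_+=\PP(x_\alpha>x_\beta).
\]
We have $\mathcal F^j_u\subseteq\mathcal F^j_{uv}\subseteq\mathcal F^{j+1}_u$. Thus $r(Z'_\alpha-Z_\alpha)$ is the sum of every other increment of a martingale with values in $[0,1]$. Burkholder's inequality \citep{burk} states that, for $p\ge2$, multiplying the increments of a martingale by predictable factors in $[-1,1]$ multiplies its $L^p$ norm by at most $p-1$. Therefore $\|r(Z'_\alpha-Z_\alpha)\|_p\le p$, and Markov's inequality gives
\[
\PP(|Z'_\alpha-Z_\alpha|>\eta/2)\le e^{-p}=r^{-8}.
\]
The same holds for $\beta$. If $X_\alpha>X_\beta$ and $\alpha,\beta\notin D$, then $Z_\beta+\eta/2<U<Z_\alpha-\eta/2$. Hence
\[
\PP(X_\alpha>X_\beta;\ \alpha,\beta\notin D)\le\E(Z_\alpha-Z_\beta-\eta)_+\le\E(Z'_\alpha-Z'_\beta)_++2r^{-8}\le\PP(x_\alpha>x_\beta)+\eta^8 .
\]
By Eq.~(\ref{eq:uncross}), the same bound holds with $X^s$ in place of $X$.

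\emph{Conclusion.} Lemma~\ref{lem:maxent} applies to $X^s$. With Eq.~(\ref{eq:xi}) it gives $\Xi\le n(\delta(\mu)+Cq\log^3r/r)$, and then Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:close}
\frac1n\sum_{v\in O}\E|X_v-X^*_v|\le C\sigma\sqrt{\delta(\mu)+q\log^3r/r}.
\end{equation}
For a bit $\alpha$ at $v$, put $m_\alpha=\E[X^*_\alpha\mid y]$, $m^r_\alpha=\E[m_\alpha\mid y_{B_r(v)}]$ and $\bar m_\alpha=\E[X_\alpha\mid y]$. The last is a function of $y_{B_r(v)}$, so
\[
\E|m^r_\alpha-m_\alpha|\le2\,\E|\bar m_\alpha-m_\alpha|\le2\,\E|X_\alpha-X^*_\alpha|.
\]
Multiply by $a_i-a_{i-1}$ and sum over the bits $\alpha=(v,i)$. The left side becomes the expected $W_1$ distance between the two posteriors of $x_v$, and the right side becomes $2\E|X_v-X^*_v|$. Eq.~(\ref{eq:close}) finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:soft}}\label{app:soft}

By the Gibbs variational principle, $\KL(\mu\|\mu_{\theta,J})+\|J\|_1/K$ is the maximum, over laws of $X\in\{0,1\}^V$, of
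\[
H(X)-H(x)+\sum_v\theta_v(\E X_v-\E x_v)+\sum_{uv\in E}J_{uv}\Big(\PP(x_u\ne x_v)+\frac1K-\PP(X_u\ne X_v)\Big).
\]
This expression is continuous and concave in the law of $X$, which ranges over a compact convex set, and it is affine in $(\theta,J)$. By the minimax theorem, the infimum over $\theta$ and $J\ge0$ equals the maximum of $H(X)-H(x)$ subject to
\[
\E X=\E x,\qquad\PP(X_u\ne X_v)\le\PP(x_u\ne x_v)+1/K\quad(uv\in E).
\]
Any such $X$ satisfies $\PP(X_u>X_v)\le\PP(x_u>x_v)+1/(2K)$ in both orientations.

If $\eta=K^{-1/8}$, then Eq.~(\ref{eq:nearly}) holds with $D=\emptyset$. Suppose instead that $\eta=\Delta/K$. For each oriented edge $(u,v)$, use extra randomness to select a sub-event of $\{X_u>X_v\}$ of probability $(\PP(X_u>X_v)-\PP(x_u>x_v))_+$, and put $u$ in $D$ on that sub-event. Then $\PP(u\in D)\le\eta$, and Eq.~(\ref{eq:nearly}) holds again. In both cases Lemma~\ref{lem:maxent} bounds the infimum by $n(\delta(\mu)+C\eta\log^2(1/\eta))$. After increasing $C$, some finite $(\theta,J)$ meets the bound. \qed

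\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

Order the nodes by their times $t_v$, breaking ties in a fixed way. Let $\zeta$ consist of the times, the features $c^{k,j}$ with $k\ge1$, and a uniform $U\in(0,1)$. Define $X^*$ and $R$ as in Appendix~\ref{app:main}, and let $f$ be the exponent of $\mu_{\theta,J}$. Let $c_v$ be the index of the interval containing $\xi_v$, so that $c$ is uniform on $[M]^V$.

Call a function $z(c)$ \emph{admissible} if each $z_v\in[0,1]$ depends only on $c_v$ and on the $c_u$ with $t_u<t_v$. By Eqs.~(\ref{eq:w}) and (\ref{eq:z}), every $z^k$ is admissible. Put $\beta_v=b_v+\bar\xi(c_v)$ and
\[
L(z,g)=\E_c\big[\langle\beta,z\rangle-\langle g,\nabla z\rangle_J\big],\qquad\Phi(z)=\min_{|g|\le1}L(z,g).
\]
Here $g$ is also a function of $c$, and a subscript on an inner product or norm denotes weights. Fix $y$ in Steps 1 and 2.

\emph{Step 1: a good admissible function.}
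Let $p_v$ be the conditional probability that $X^*_v=1$ given the values of $X^*$ at strictly earlier times. Let $p'_v$ be the conditional probability given all preceding nodes. For fixed times of the other nodes, revealing their values in time order gives a martingale of conditional probabilities whose squared increments sum to at most $1/4$ in expectation. The difference $p'_v-p_v$ is a conditional expectation of the increment at the uniform time $t_v$. So $\E(p'_v-p_v)^2\le1/(4M)$.

Let $X^\circ_v=\one\{\xi_v+\logit p_v>0\}$. Then
\[
\E X^\circ_v=\E X^*_v,\qquad\PP(X^\circ_v\ne X^*_v)=\E|p_v-p_v'|\le\frac1{2K},\qquad\E\xi_vX^\circ_v=\E h(p_v)\ge\E h(p'_v)=\E\xi_vX^*_v .
\]
The function $z^\circ=\E[X^\circ\mid c,(t_v)_v]$ is admissible. The bounded logistic intervals have total length $2\log(M-1)$, and the two tails have bounded conditional mean deviation. Hence $\E|\xi_v-\bar\xi(c_v)|\le C(\log M)/M\le C/K$. By Jensen's inequality,
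\begin{equation}\label{eq:comp}
\E\Phi(z^\circ)\ge\E\Big[\langle b+\xi,X^*\rangle-\sum_{uv}J_{uv}|X^*_u-X^*_v|\Big]-\frac{Cn+\|J\|_1}{K}.
\end{equation}

\emph{Step 2: the layers nearly maximize $\Phi$.}
Let $e^k=z^k-z^{k-1}$, so $e^0=0$. The clipped updates maximize concave quadratics over boxes. Their optimality conditions give, for every $c$ and every $|g|\le1$,
\begin{align*}
\langle\beta-w^k,z^\circ-z^k\rangle&\le\|z^\circ-z^{k-1}\|_d^2-\|z^\circ-z^k\|_d^2-\|e^k\|_d^2,\\
\langle g-g^k,\nabla(z^{k-1}+e^{k-1})\rangle_J&\le\tfrac12\|g-g^{k-1}\|_J^2-\tfrac12\|g-g^k\|_J^2-\tfrac12\|g^k-g^{k-1}\|_J^2 .
\end{align*}
Sum over $k$. Replacing $z^{k-1}+e^{k-1}$ by $z^k$ on the left adds
\[
\sum_{k=1}^K\langle g-g^k,\nabla(e^k-e^{k-1})\rangle_J=\langle g-g^K,\nabla e^K\rangle_J+\sum_{k=1}^{K-1}\langle g^{k+1}-g^k,\nabla e^k\rangle_J .
\]
Since $\|\nabla e\|_J^2\le2\|e\|_d^2$, we have $\langle g',\nabla e\rangle_J\le\frac12\|g'\|_J^2+\|e\|_d^2$ for all $g'$ and $e$. The negative squares above therefore absorb these terms, leaving
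\begin{equation}\label{eq:pd}
\sum_{k=1}^K\Big[\langle\beta-w^k,z^\circ-z^k\rangle+\langle g-g^k,\nabla z^k\rangle_J\Big]\le\|z^\circ\|_d^2+\tfrac12\|g\|_J^2\le n+\tfrac52\|J\|_1 .
\end{equation}
Let $\bar w^k_v$ be the conditional mean of $(\nabla^*g^k)_v(c)$ given $c_v$ and the $c_u$ with $t_u<t_v$. By admissibility,
\[
L(z^\circ,g^k)-L(z^k,g)=\E_c\Big[\langle\beta-\bar w^k,z^\circ-z^k\rangle+\langle g-g^k,\nabla z^k\rangle_J\Big].
\]
The function $g^k$ does not depend on the features $c^{k,j}$. So $w^k_v$ is an unbiased estimate of $\bar w^k_v$ with variance at most $(\sum_uJ_{uv})^2/M$, and $\E\|w^k-\bar w^k\|_1\le2\|J\|_1/K$. Put $\bar z=\frac1K\sum_kz^k$ and take $g=\operatorname{sign}(\nabla\bar z)$ in Eq.~(\ref{eq:pd}). Since $L(z^\circ,g^k)\ge\Phi(z^\circ)$,
\begin{equation}\label{eq:opt}
\E\Phi(\bar z)\ge\E\Phi(z^\circ)-(n+5\|J\|_1)/K .
\end{equation}

\emph{Step 3: stability.}
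Let $X_v=\one\{\bar z_v(c)>U\}$. This vector is causal given $(y,\zeta)$. The mean of $\langle b+\xi,X\rangle-\sum J_{uv}|X_u-X_v|$ over $\xi$ and $U$ is $\Phi(\bar z)$, and this objective equals $(f+R)(X)$ up to a function of $y$. By Eqs.~(\ref{eq:comp}) and (\ref{eq:opt}),
\[
\E(f+R)(X)\ge\E(f+R)(X^*)-C(n+\|J\|_1)/K .
\]
By Eqs.~(\ref{eq:modular}) and (\ref{eq:uncross}), the same holds for $X^s$. Gibbs' inequality gives
\[
H(X^s)+\E f(X^s)\le H(x)+\E f(x)+\KL(\mu\|\mu_{\theta,J}).
\]
Hence $\Xi\le\KL(\mu\|\mu_{\theta,J})+C(n+\|J\|_1)/K$. Lemma~\ref{lem:stable} now bounds
\[
\sum_{v\in O}\E\big|\E_c\bar z_v(c)-\E[x_v\mid y]\big|\le\sum_{v\in O}\E|X_v-X^*_v|\le\sigma\sqrt{8n\Xi}.
\]
Finally, $\widehat m_v$ averages $\bar z_v$ over $K^4$ independent uniform values of $c$, which adds an expected error of at most $K^{-2}$. The last claim of the theorem follows from Theorem~\ref{thm:soft} and $1/K\le\eta$. \qed

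\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{(a)} Take a path of $n/2$ featureless nodes, all equal to one uniform bit $z$. Attach an observed leaf to each. Given $z$, let the leaves be independent and equal to $z$ with probability $\frac12+a$, where $a=\min\{\frac14,\sigma/(10\sqrt r)\}$. This prior is a limit of attractive priors, so its defect is zero.

Let $\varphi_0,\varphi_1$ be the two Gaussian densities, and let $P_z$ be the density of a leaf observation given $z$. Then $P_1-P_0=2a(\varphi_1-\varphi_0)$ and $P_0\ge\varphi_0/2$. Hence
\[
\KL(P_1\|P_0)\le\chi^2(P_1\|P_0)\le8a^2(e^{1/\sigma^2}-1)\le16a^2/\sigma^2 .
\]
The ball around a leaf $v$ contains at most $3r$ leaves. By Pinsker's inequality, the two laws of $y_{B_r(v)}$ are within $1/2$ in total variation. So $\pi=\PP(z=1\mid y_{B_r(v)})$ satisfies $\E\pi(1-\pi)\ge\frac12\E\min\{\pi,1-\pi\}\ge\frac18$.

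Let $m^z=\PP(x_v=1\mid y_v,z)$. The local posterior mean is $\pi m^1+(1-\pi)m^0$. As $n\to\infty$ the full data determine $z$, so the full posterior mean tends to $m^z$ in $L^1$, uniformly in $v$. The expected distance between the two posteriors is therefore $2\E[\pi(1-\pi)(m^1-m^0)]-o(1)$. On the event $|y_v-x_v|\le2\sigma$, the log-likelihood ratio of $y_v$ is at most $5/2$ in absolute value, and so $m^1-m^0\ge ca$. The complement has probability at most $1/4$ and contributes at most $1/16$ to $\E\pi(1-\pi)$. Thus $\gap_r\ge ca$ for large $n$.

\paragraph{(b)} Let all nodes of the path equal one uniform bit. The full sample mean recovers it as $n\to\infty$. A ball contains at most $3r\le\sigma^2$ observations, so any test based on it errs with probability at least $\PP(\mathcal N(0,1)>1/2)>0.308$.

\paragraph{(c)} There are arbitrarily large $200$-regular graphs $G_0$ on $k$ vertices with girth at least $c\log k$ \citep{es}. Create a node $z_a$ for each vertex $a$ of $G_0$, and two nodes $o_{ab},w_{ab}$ for each edge $ab$. Make each set $\{z_a,z_b,o_{ab},w_{ab}\}$ a clique, and let $O$ consist of the $100k$ nodes $o_{ab}$. Using the same symbols for the labels, take the pairwise prior proportional to
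\[
\exp\Big(-\Lambda\sum_{ab}(z_a+z_b-o_{ab}-2w_{ab})^2\Big).
\]
As $\Lambda\to\infty$, the vector $z$ becomes uniform and $o_{ab}=z_a+z_b\bmod2$. Consider this limit first.

If $2r+1$ is less than the girth, the observed nodes within distance $r$ of $o_{ab}$ correspond to a forest in $G_0$. Their labels are then independent uniform bits. Only the observation at $o_{ab}$ is informative about its label, so the error exceeds $0.308$.

Globally, the vector $o$ has at most $2^k$ possible values. A value at Hamming distance $t$ from the truth fits $y$ better in least squares with probability at most $e^{-t/8}$. So with probability at least $1-(2/e)^k$, least squares makes at most $8k$ errors, which is a fraction $0.08$ of $O$. For large $k$, both claimed bounds persist at any finite $\Lambda$ for which the prior is within $0.005$ of its limit in total variation. \qed

\end{document}
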